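\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Expl}{\operatorname{Expl}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\qmpo}{\texttt{QMPO}}
\newcommand{\ompo}{\texttt{OMPO}}

\title{Multi-Step Alignment at the Optimal Rate:\\
A Quasi-Newton Mirror Descent Approach with Last-Iterate Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

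\begin{document}
\maketitle

\begin{abstract}
Aligning a language model over $H$ turns under general preferences can be posed as a constant-sum Markov game. Wu et al.\ (2025) showed that optimistic mirror descent reaches an $\epsilon$-approximate Nash equilibrium of this game after $\mathcal{O}(LH/\epsilon)$ policy updates. Here $L=\log\underline{d}^{-1}$, where $\underline{d}$ is the smallest occupancy probability of the reference policy, and each update consumes one exact preference evaluation. We introduce Quasi-Newton Multi-step Preference Optimization (\qmpo{}), which uses the same feedback and needs only $\mathcal{O}(L(H/\epsilon)^{2/3})$ updates, at the price of more computation per update. The method has no tuning parameters, and its guarantee holds for the last iterate at every round. We prove that no deterministic algorithm does better by more than an absolute constant, unless $\epsilon/H$ is exponentially small in $L$. Both bounds are new even for $n\times n$ matrix games. There they show that the deterministic matrix-vector complexity is $\Theta(\epsilon^{-2/3}\log n)$ for $n\geq\mathrm{poly}(1/\epsilon)$, which closes the polylogarithmic gap between the upper bound of Karmarkar, O'Carroll and Sidford and the lower bound of Kornowski and Shamir.
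\end{abstract}

\section{Introduction}

Preferences pooled from many annotators need not be transitive. This has led to alignment methods that seek an equilibrium of a preference game instead of maximizing a score \citep{munos,swamy,shani}. Wu et al.~\citep{ompo} extended this approach to conversations and reasoning chains that are judged at every step. Their algorithm \ompo{} needs $\mathcal{O}(\epsilon^{-1})$ policy updates. Since each update requires fresh preference feedback, we ask how few updates suffice. We look for an algorithm with three properties.
\begin{itemize}
\item \textbf{Desideratum 1: Optimal dependence on the accuracy.} For matrix games, Karmarkar, O'Carroll and Sidford \citep{kos25,kos26} recently lowered the number of queries to $\widetilde{\mathcal{O}}(\epsilon^{-2/3})$. The same exponent should be available in multi-step games, whose strategy sets are in general not simplices.
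\item \textbf{Desideratum 2: Optimal dependence on the horizon.} With action set $\A$ there are at least $|\A|^H$ conversations. Every logarithm of the dimension hidden in $\widetilde{\mathcal{O}}$ therefore costs a factor of at least $H\log|\A|$. To find the correct power of $H$, one has to determine the logarithmic factors exactly.
\item \textbf{Desideratum 3: A rate for the last iterate.} The guarantee should cover the policy that is deployed in each round. For \ompo{}, the last iterate is shown in \citep{ompo} to converge only asymptotically, assuming an equilibrium of full support.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Number of exact evaluations needed for an $\epsilon$-approximate Nash equilibrium. Here $L=\log\underline{d}^{-1}$, which is $\log n$ for a matrix game with $n$ actions and a uniform reference. The lower bounds concern deterministic algorithms, small enough $\epsilon$ and large enough dimension. Appendix~\ref{app:related} discusses these works.}
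\label{tab:related}
\medskip
\begin{tabular}{lccc}
\toprule
 & Multi-step & Evaluations & Last iterate\\
\midrule
\texttt{MPO} \citep{ompo} & yes & $\mathcal{O}(\epsilon^{-2})$ & no\\
\ompo{} \citep{ompo} & yes & $\mathcal{O}(LH/\epsilon)$ & asymptotic\\
A2L-OMWU \citep{a2l} & no & $\mathcal{O}(L/\epsilon)$ & every round\\
Karmarkar et al.\ \citep{kos26} & no & $\epsilon^{-2/3}\,\mathrm{poly}(L,\log\epsilon^{-1})$ & no\\
\textbf{\qmpo{} (Theorem~\ref{thm:main})} & yes & $\mathcal{O}(L(H/\epsilon)^{2/3})$ & every round\\
\midrule
Kornowski and Shamir \citep{ks} & no & $\Omega(L^{-1/3}\epsilon^{-2/3})$ & --\\
Tsuchiya \citep{tsuchiya} & no & $\Omega(L)$ & --\\
\textbf{Theorem~\ref{thm:lower}} & yes & $\Omega(L(H/\epsilon)^{2/3})$ & --\\
\bottomrule
\end{tabular}
\end{table}

We give an algorithm with all three properties. It runs optimistic mirror descent over occupancy measures and predicts the next gradient from a learned model of the preferences. As in \citep{kos25,kos26}, the model error is measured in a weighted Frobenius norm. The difficulty is that the weights must follow the policy, and each change of weights can undo what has been learned. In \citep{kos26} this is handled by a multi-point outer loop around an inner solver, with a polylogarithmic overhead.

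Our main new idea is an \emph{envelope}: a measure of bounded mass that covers the current policy and supplies the weights. We add a one-sided entropic penalty that acts only where the policy exceeds the envelope. The penalty costs one extra KL divergence in the regret over the whole run. It also yields a negative term that pays for every change of weights. The outcome is a method with one evaluation per update and no lost logarithm, which we call Quasi-Newton Multi-step Preference Optimization (\qmpo{}).

We then prove a matching lower bound, by modifying constructions from \citep{ks,tsuchiya}. Table~\ref{tab:related} places both results among the earlier ones.

\section{Problem setting: Multi-step preference games}

\subsection{Notation}
Logarithms are natural, and $\log_+y=\max\{\log y,0\}$. For vectors, the product $\odot$, quotients, maxima, logarithms and inequalities are taken coordinatewise. A vector is \emph{positive} if all its coordinates are. We write $\Delta_\Z$ for the distributions on a finite set $\Z$ and $D(p,q)=\sum_i p(i)\log(p(i)/q(i))$ for the KL divergence. A square matrix is \emph{admissible} if it is skew-symmetric with entries in $[-1,1]$. The map $\clip$ replaces each entry of a matrix by the nearest point of $[-1,1]$.

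\subsection{Problem formulation}
We use the model of \citep{ompo}, with all sets finite. A conversation starts from a prompt $S_1\sim\nu_1$. At step $h\in[H]$ the policy draws an answer $A_h\sim\pi_h(\cdot|S_h)$ from $\A$. The next state $S_{h+1}\sim f(\cdot|S_h,A_h)$ is the concatenation of $S_h$, $A_h$ and a possibly empty user message. A state thus records its whole history. The reward $r(s,a,s',a')\in[0,1]$ is the probability that $[s,a]$ is preferred to $[s',a']$, so that $r(s,a,s',a')+r(s',a',s,a)=1$.

Two policies start from the same prompt and then run independently. The payoff of the first is
\[
J(\pi,\pi')=\mathbb{E}\Big[\sum_{h=1}^H r(S_h,A_h,S'_h,A'_h)\Big].
\]
We have $J(\pi,\pi')+J(\pi',\pi)=H$ and hence $J(\pi,\pi)=H/2$. The two inequalities that define an approximate equilibrium in \citep{ompo} therefore reduce to one.

\begin{definition}[$\epsilon$-approximate Nash equilibrium]
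The exploitability of $\pi$ is $\Expl(\pi)=\max_{\pi'}J(\pi',\pi)-H/2$. We call $\pi$ an $\epsilon$-approximate Nash equilibrium when $\Expl(\pi)\leq\epsilon$.
\end{definition}

The learner knows $\nu_1$, $f$ and a reference policy $\piref$ that gives every action positive probability. It does not know $r$. Let $d^\pi_{h|s_1}(s,a)=\Pr(S_h=s,A_h=a\mid S_1=s_1)$ be the occupancy measure of $\pi$. We let $\underline{d}$ be the least value of $d^{\piref}_{h|s_1}$ over reachable pairs, and we put $L=\log\underline{d}^{-1}$.

\begin{definition}[Evaluation]
An evaluation of $\pi$ returns $\mathbb{E}_{(S',A')\sim d^\pi_{h|s_1}}r(s,a,S',A')$ for every prompt $s_1$, step $h$, and pair $(s,a)$ reachable from $s_1$ at step $h$.
\end{definition}

This is the information that the theoretical version of \ompo{} acquires in one policy update. Our algorithm also makes one evaluation per update.

\subsection{Occupancy measures of complete conversations}
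\label{sec:occ}
Fix a prompt $s_1$ in the support of $\nu_1$. Let $\Z$ be the set of pairs $z=(s_H,a_H)$ reachable from it. Each $z$ determines its prefixes $z_h=(s_h,a_h)$. The \emph{law} of $\pi$ is $x^\pi=d^\pi_{H|s_1}\in\Delta_\Z$, and we write $\mu=x^{\piref}$, which is positive.

The set $\X$ of all laws is a linear image of the Bellman flow polytope \citep{puterman}, so it is compact and convex. Given $x\in\X$, let $d_h$ be its marginal on prefixes of length $h$. Then the policy $\pi_h(a|s)\propto d_h(s,a)$ has law $x$.

The matrix
\[
G(z,z')=\frac1H\sum_{h=1}^H\big(2r(z_h,z'_h)-1\big)
\]
is admissible, and one evaluation of $\pi$ determines $Gx^\pi$ for all prompts at once. Put $\gap(x)=\max_{u\in\X}\ip{u}{Gx}$. This is nonnegative because $\ip{x}{Gx}=0$. A policy can be chosen separately for each prompt, so
\begin{equation}
J(\pi',\pi)-\frac H2=\frac H2\,\mathbb{E}_{S_1}\ip{x^{\pi'}}{Gx^\pi},
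\qquad
\Expl(\pi)=\frac H2\,\mathbb{E}_{S_1}\gap(x^\pi).
\label{eq:reduction}
\end{equation}
By the minimax theorem and skew-symmetry, some $x^\star\in\X$ has $\gap(x^\star)=0$.

Finally, let $K(\pi)=\max_{s_1}D(x^\pi,\mu)$. We always have $K(\pi)\leq L$. If $\piref\geq\underline{\pi}$, we also have $K(\pi)\leq H\log\underline{\pi}^{-1}$, since the transition probabilities cancel in $x^\pi/\mu$.

\section{Algorithm and convergence guarantees}

Algorithm~\ref{alg:qmpo} runs for all prompts in parallel, and we describe it for one of them. It maintains an internal law $x_t$, its gradient $g_t=Gx_t$, an admissible model $M_t$ of $G$, a scaled prediction error $e_t$, and a positive envelope $w_t$ of total mass $2$.

In round $t$ the model predicts that the gradient at $x$ is
\[
\hat g_t(x)=g_{t-1}+M_{t-1}(x-x_{t-1}).
\]
For a step size $\gamma\geq0$, the trial point $x(\gamma)$ is the positive $x\in\X$ that satisfies
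\begin{equation}
\ip{\gamma\hat g_t(x)+e_{t-1}-\log\frac{x}{x_{t-1}}-\log_+\frac{x}{w_{t-1}}}{u-x}\leq0
\qquad\text{for all }u\in\X.
\label{eq:vi}
\end{equation}
The $\log_+$ term is the envelope penalty. We measure the squared length of a step by
\[
N_t(x)=\frac1{t(t+1)}+\sum_i\frac{(x(i)-x_{t-1}(i))^2}{\max\{x(i),w_{t-1}(i)\}}.
\]
Neither $x(\gamma)$ nor $N_t(\cdot)$ involves unknown quantities, so trying a step size costs no evaluation.

\begin{algorithm}[t]
\caption{\qmpo{}}
\label{alg:qmpo}
\begin{algorithmic}[1]
\STATE Set $x_0=\bar x_0=\mu$, $w_0=2\mu$, $M_0=0$, $e_0=0$, $\Gamma_0=0$. Evaluate $\piref$ to obtain $g_0=G\mu$.
\FOR{$t=1,2,\dots$}
\STATE Find $\gamma_t$ with $\frac18\leq\gamma_t\sqrt{N_t(x(\gamma_t))}\leq\frac17$ by bisection on $[0,t+1]$.\label{line:step}
\STATE Set $x_t=x(\gamma_t)$, \ $\delta_t=x_t-x_{t-1}$, \ $v_t=\max\{x_t,w_{t-1}\}$, \ $N_t=N_t(x_t)$.
\STATE Set $\Gamma_t=\Gamma_{t-1}+\gamma_t$ and $\bar x_t=(\Gamma_{t-1}\bar x_{t-1}+\gamma_tx_t)/\Gamma_t$.
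\STATE \textbf{Deploy} the policy $\pi^t$ with law $\bar x_t$, and evaluate it to obtain $G\bar x_t$.
\STATE Set $g_t=(\Gamma_tG\bar x_t-\Gamma_{t-1}G\bar x_{t-1})/\gamma_t$, \ $\rho_t=g_t-\hat g_t(x_t)$, \ $e_t=\gamma_t\rho_t$.
\STATE Set $\xi_t=\delta_t/v_t$ and $M_t=\clip\big(M_{t-1}+(\rho_t\xi_t^\top-\xi_t\rho_t^\top)/N_t\big)$.
\STATE Set $w_t=2v_t/\norm{v_t}_1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Suppose that we keep $M_t=0$, remove the envelope penalty and fix $\gamma_t=\beta$. The linear term in \eqref{eq:vi} then becomes $\beta(2g_{t-1}-g_{t-2})$. Up to the scale of $\beta$, this is the \ompo{} update with the KL divergence between laws as its Bregman divergence.
\end{remark}

\subsection{Convergence guarantees of \qmpo{}}
The next lemma, proved in Appendix~\ref{app:welldefined}, shows that the algorithm is well defined.

\begin{lemma}
\label{lem:welldefined}
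In every round and for every $\gamma\geq0$, condition \eqref{eq:vi} has exactly one positive solution in $\X$. The bisection in line~\ref{line:step} stops after finitely many trials.
\end{lemma}

We can now state the main result, whose proof is in Appendix~\ref{app:main}. Note that $\pi^t$ is computed from $t$ evaluations, namely those of $\piref,\pi^1,\dots,\pi^{t-1}$.

\begin{theorem}[Convergence of \qmpo{}]
\label{thm:main}
Let $\pi^\star$ be any exact Nash equilibrium. For every $t\geq1$ and every policy $\pi$, Algorithm~\ref{alg:qmpo} satisfies
\[
J(\pi,\pi^t)-\frac H2\leq\frac{28H\,\big(K(\pi)+\frac18\big)\sqrt{K(\pi^\star)+\frac18}}{t^{3/2}}.
\]
In particular, $\Expl(\pi^t)\leq28H\big((L+\frac18)/t\big)^{3/2}$, and $\pi^t$ is an $\epsilon$-approximate Nash equilibrium for all
\[
t\geq10\Big(\log\underline{d}^{-1}+\frac18\Big)\Big(\frac H\epsilon\Big)^{2/3}.
\]
\end{theorem}

For comparison, the main theorem of \citep{ompo} asks for $10H\log\underline{d}^{-1}/(\beta\epsilon)$ updates, where $\beta\leq1/\sqrt2$ for the divergences used there. Theorem~\ref{thm:main} replaces $H/\epsilon$ by $(H/\epsilon)^{2/3}$ and keeps the same dependence on $\underline{d}$. It needs no assumption on the uniqueness or the support of the equilibrium.

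\begin{remark}
Since $\Expl\leq H/2$, integrating the bound over $t$ gives $\sum_{t\geq1}\Expl(\pi^t)\leq\frac32\,56^{2/3}H(L+\frac18)\leq22H(L+\frac18)$. The total exploitability of all deployed policies is therefore finite.
\end{remark}

\subsection{Implementation}
Each trial point solves a convex program with known data (Appendix~\ref{app:welldefined}). The accepted step also has a multiplicative form over policies, driven by soft Bellman equations as in \ompo{}. We prove this in Appendix~\ref{app:policy}.

\begin{theorem}
\label{thm:policy}
Let $\sigma^t$ be the policy with law $x_t$, and let $\theta_t=\gamma_t\hat g_t(x_t)+e_{t-1}-\log_+(x_t/w_{t-1})$. Starting from $Q_H=\theta_t$, define
\[
V_h(s)=\log\sum_a\sigma^{t-1}_h(a|s)e^{Q_h(s,a)},\qquad
Q_{h-1}(s,a)=\mathbb{E}_{S'\sim f(\cdot|s,a)}V_h(S').
\]
Then $\sigma^t_h(a|s)=\sigma^{t-1}_h(a|s)\,e^{Q_h(s,a)-V_h(s)}$ at every reachable state.
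\end{theorem}

The update is implicit, because $\theta_t$ depends on $x_t$. It is more expensive than an \ompo{} update, and we make no claim about running time.

\section{Lower bound}
The rate in Theorem~\ref{thm:main} is optimal in $\epsilon$, $H$ and $L$ jointly, even for the simplest dynamics. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Optimality]
\label{thm:lower}
Let $H\geq1$ and $|\A|\geq2$. Take a single prompt, empty user messages and the uniform reference policy, so that $L=H\log|\A|$. Let $1\leq T\leq e^{L/8}/6$. For every deterministic algorithm that makes at most $T$ evaluations, there is a reward $r$ on which its output $\hat\pi$ satisfies
\[
\Expl(\hat\pi)\geq\frac H{3072}\min\Big\{1,\frac LT\Big\}^{3/2}.
\]
\end{theorem}

So if $\epsilon<H/3072$ and $\epsilon/H$ is not exponentially small in $L$, these games require $\Theta(H^{5/3}\epsilon^{-2/3}\log|\A|)$ evaluations.

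The same arguments settle the corresponding question for matrix games, which need not be symmetric. For $B\in[-1,1]^{n\times n}$, a query at $(p,q)$ returns $(Bq,B^\top p)$. The duality gap of a pair of distributions $(p,q)$ is $\max_i(Bq)(i)-\min_j(B^\top p)(j)$. Let $\mathcal{E}(n,T)$ be the infimum of the worst-case duality gap over deterministic algorithms with $T$ queries.

\begin{corollary}
\label{cor:matrix}
For $1\leq T\leq n^{1/4}/12$,
\[
\frac1{768}\min\Big\{1,\frac{\log n}T\Big\}^{3/2}\leq\mathcal{E}(n,T)\leq\min\Big\{2,\ 224\Big(\frac{\log n+1/8}T\Big)^{3/2}\Big\}.
\]
The upper bound holds for all $n,T\geq1$.
\end{corollary}

\section{Conclusion}
We determined, up to absolute constants, how many exact preference evaluations a deterministic algorithm needs for multi-step alignment when the number of conversations is large. The optimal rate is attained in the last iterate by optimistic mirror descent with a learned preference model and a one-sided envelope penalty. Appendix~\ref{app:open} lists what the results leave open.

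\appendix
\section*{Contents of the Appendix}
Appendix~\ref{app:symbols} collects the notation for the proofs. Appendix~\ref{app:related} reviews earlier work and identifies the ideas we borrow. Appendices~\ref{app:proofs} and~\ref{app:policy} contain the proofs, and Appendix~\ref{app:open} states the limitations.

\section{Symbols and notation}
\label{app:symbols}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\norm{y}_v^2=\sum_iv(i)y(i)^2$ & weighted norm of a vector, for positive $v$\\
$\norm{E}_v^2=\sum_{i,j}v(i)v(j)E(i,j)^2$ & weighted Frobenius norm of a matrix\\
$\ip{\cdot}{\cdot}_v$ & inner product associated with either norm\\
$b_t=\log_+(x_t/w_{t-1})=\log(v_t/w_{t-1})$ & envelope penalty in round $t$\\
$m_t=\sum_i\max\{x_t(i)-w_{t-1}(i),0\}$ & mass of $x_t$ above the envelope\\
\bottomrule
\end{tabular}
\end{center}

\section{Related work}
\label{app:related}
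\subsection{Overview of related work}
\textbf{Alignment under general preferences.}
The game formulation appears in \citep{munos} for a single step, and in \citep{swamy,shani} for several steps with a terminal comparison. Our setting, its bilinear form over occupancy measures and the $\mathcal{O}(LH/\epsilon)$ benchmark come from \citep{ompo}. That work builds on optimistic mirror descent \citep{rs,joulani}.

\textbf{Last-iterate convergence.}
Optimistic multiplicative weights converges asymptotically \citep{orabona}, but its last iterate can be arbitrarily slow \citep{forget}. Cai et al.~\citep{a2l} obtain the last-iterate rate $\mathcal{O}(\log n/T)$ by playing the running average and recovering the internal gradients by linearity; see also \citep{cutkosky}. Lines 5--7 of Algorithm~\ref{alg:qmpo} use their reduction with nonuniform weights.

\textbf{Query complexity of matrix games.}
The bounds $\widetilde{\mathcal{O}}(\epsilon^{-8/9})$ and $\widetilde{\mathcal{O}}(\epsilon^{-2/3})$ are due to \citep{kos25} and \citep{kos26}. The lower bound $\widetilde\Omega(\epsilon^{-2/3})$ is due to \citep{ks}, and the preprint \citep{wufang} gives a version for randomized algorithms. Tsuchiya \citep{tsuchiya} shows that the deterministic complexity is $\Theta(\log n)$ at small constant accuracy. Corollary~\ref{cor:matrix} gives the joint dependence on $n$ and $\epsilon$.

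\textbf{Newton and quasi-Newton methods.}
Choosing the step size inversely proportional to the step length is the large-step condition of Monteiro and Svaiter \citep{ms}. Optimistic steps with a Jacobian-based prediction and an error correction appear in \citep{jm22}. Learning the Jacobian online is studied in \citep{jm24} in Euclidean geometry. Our model update is a weighted, clipped, skew-symmetric form of the secant updates of Broyden and Powell \citep{broyden,powell}.

\subsection{Discussion on the difference from the closest work}
\textbf{Upper bound.}
From \citep{kos25,kos26} we take the idea that a bad prediction improves an explicit model of the matrix, with progress measured in a Frobenius norm weighted by the strategies. When transitions are deterministic, $\X$ is a simplex, and their theorem gives $(H/\epsilon)^{2/3}\mathrm{poly}(L,\log(H/\epsilon))$ evaluations. To our knowledge, the envelope penalty and its analysis (Lemma~\ref{lem:envelope}) are new. They remove the need for an inner loop of queries, reduce the polynomial to $\mathcal{O}(L)$, and work for any compact convex set of distributions that contains $\mu$.

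\textbf{Lower bound.}
The telescoping matrix built from vectors orthogonal to past queries is due to \citep{ks}. Tsuchiya \citep{tsuchiya} proves regret lower bounds by combining it with vectors of bounded total variation on one side and a multiplicatively updated comparator on the other. Lemma~\ref{lem:lower} has the same structure. The construction in \citep{tsuchiya} discards about half of the surviving actions per round, so it lasts $\mathcal{O}(\log n)$ rounds. Our change is to use entries in the asymmetric interval $[-1,\kappa]$, with $\kappa$ of order $(\log n)/T$. Only about a $\kappa$ fraction is then discarded per round, and the construction lasts $T$ rounds.

\section{Proofs}
\label{app:proofs}
In Appendices~\ref{app:welldefined} and~\ref{app:main}, we analyze the iterates using only two facts: $G$ is admissible, and $\X\subseteq\Delta_\Z$ is a compact convex set containing the positive vector $\mu$. By induction on $t$, the matrix $M_t$ is admissible, $x_t$ and $w_t$ are positive, $\norm{w_t}_1=2$, and $g_t=Gx_t$. In particular,
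\begin{equation}
\rho_t=(G-M_{t-1})\delta_t,\qquad \norm{v_t}_1=2+m_t,\qquad 0\leq m_t\leq1,\qquad \tfrac23v_t\leq w_t\leq v_t.
\label{eq:basic}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:welldefined}}
\label{app:welldefined}
\begin{proof}
\emph{Existence.} The function
\[
R(u)=D(u,x_{t-1})+\sum_i\int_0^{u(i)}\log_+\frac{y}{w_{t-1}(i)}\,dy
\]
is continuous and strictly convex on $\X$. Hence $x\mapsto\arg\max_{u\in\X}\{\ip{\gamma\hat g_t(x)+e_{t-1}}{u}-R(u)\}$ is a single-valued continuous map of $\X$ into itself. By Brouwer's theorem it has a fixed point $x$.

Suppose that $x$ vanishes on a nonempty set $Z_0$ of coordinates. As $\tau\downarrow0$, moving from $u=x$ to $u=(1-\tau)x+\tau\mu$ changes the maximized objective by $\mu(Z_0)\,\tau\log(1/\tau)+\mathcal{O}(\tau)$. This is positive for small $\tau$, a contradiction. So $x$ is positive, and its first-order optimality condition is \eqref{eq:vi}.

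\emph{Uniqueness and continuity.} Let $x$ and $x'$ solve \eqref{eq:vi} for $\gamma$ and $\gamma'$. Test each inequality at the other solution and add the two. Since $\log_+$ is nondecreasing and $M_{t-1}$ is skew-symmetric,
\[
\ip{\log x-\log x'}{x-x'}\leq\ip{\gamma\hat g_t(x)-\gamma'\hat g_t(x')}{x-x'}=(\gamma-\gamma')\ip{\hat g_t(x')}{x-x'}.
\]
The left side is at least $\norm{x-x'}_1^2$ by Pinsker's inequality, and $\norm{\hat g_t(x')}_\infty\leq3$. Thus $\norm{x-x'}_1\leq3|\gamma-\gamma'|$.

\emph{Termination.} The function $\phi(\gamma)=\gamma\sqrt{N_t(x(\gamma))}$ is continuous, with $\phi(0)=0$ and $\phi(t+1)\geq1$. The bisection keeps $\phi<1/8$ at its left endpoint and $\phi>1/7$ at its right endpoint. If it never stopped, $\phi$ would be discontinuous at their common limit.
\end{proof}

To obtain a convex program for $x(\gamma)$, let $c=\gamma(g_{t-1}-M_{t-1}x_{t-1})+e_{t-1}$ and $R^*(\theta)=\max_{u\in\X}\{\ip{\theta}{u}-R(u)\}$. The function $R(x)+R^*(c+\gamma M_{t-1}x)-\ip{c}{x}$ is convex. Since $\ip{M_{t-1}x}{x}=0$, it is nonnegative on $\X$ and vanishes exactly at the fixed point above.

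\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Fix $T\geq1$. All sums over $t$ run from $1$ to $T$. We first show that the envelope penalty contributes a negative multiple of $\sum_tm_t$ to the regret.

\begin{lemma}[Envelope]
\label{lem:envelope}
For every $u\in\Delta_\Z$, we have $\sum_t\ip{b_t}{u-x_t}\leq D(u,\mu)-\frac12\sum_tm_t$.
\end{lemma}
\begin{proof}
Apply $a\log(a/a')\geq a-a'$ on the coordinates where $x_t>w_{t-1}$. This gives $\ip{b_t}{x_t}\geq m_t$. Next, $v_t=(1+m_t/2)w_t$, so
\[
\ip{b_t}{u}=\ip{\log\frac{w_t}{w_{t-1}}}{u}+\log\Big(1+\frac{m_t}2\Big)\leq\ip{\log\frac{w_t}{w_{t-1}}}{u}+\frac{m_t}2.
\]
The first terms on the right sum to $\ip{\log(w_T/w_0)}{u}=D(u,\mu)-D(u,w_T/2)$. This is at most $D(u,\mu)$, because $w_T/2$ is a distribution.
\end{proof}

The same quantity $\sum_tm_t$ controls the prediction errors.

\begin{lemma}[Model error]
\label{lem:model}
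We have $\norm{e_t}_\infty\leq\frac12$ for all $t$, and $\sum_t\norm{e_t}_{x_t}^2\leq\frac1{49}\big(2+10\sum_tm_t\big)$.
\end{lemma}
\begin{proof}
Let $E=G-M_{t-1}$. It is skew-symmetric with entries in $[-2,2]$, and $\rho_t=E\delta_t$. We also have $\norm{\xi_t}_{v_t}^2=\sum_i\delta_t(i)^2/v_t(i)\leq N_t$. By Cauchy--Schwarz and $\norm{v_t}_1\leq3$,
\[
\norm{e_t}_\infty\leq2\gamma_t\norm{\delta_t}_1\leq2\gamma_t\sqrt{3N_t}\leq\frac{2\sqrt3}7<\frac12.
\]

For the second claim, consider the potential $P_t=\norm{G-M_t}_{w_t}^2$, which has $P_0\leq4$. Since $v_t\geq w_{t-1}$, raising the weights gives
\begin{equation}
\norm{E}_{v_t}^2\leq P_{t-1}+4\big((2+m_t)^2-4\big)\leq P_{t-1}+20m_t.
\label{eq:raise}
\end{equation}
Let $U=\rho_t\xi_t^\top-\xi_t\rho_t^\top$. Using the skew-symmetry of $E$ and $v_t\odot\xi_t=\delta_t$, we get
\[
\ip{E}{U}_{v_t}=2\sum_iv_t(i)\rho_t(i)(E\delta_t)(i)=2\norm{\rho_t}_{v_t}^2.
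\]
Moreover,
\[
\norm{U}_{v_t}^2=2\norm{\rho_t}_{v_t}^2\norm{\xi_t}_{v_t}^2-2\ip{\rho_t}{\xi_t}_{v_t}^2\leq2N_t\norm{\rho_t}_{v_t}^2.
\]
Clipping moves no entry away from the corresponding entry of $G$, and $w_t\leq v_t$. Therefore
\[
P_t\leq\norm{E-U/N_t}_{v_t}^2\leq\norm{E}_{v_t}^2-2\norm{\rho_t}_{v_t}^2/N_t.
\]
Combining this with \eqref{eq:raise} and summing over $t$ yields $\sum_t\norm{\rho_t}_{v_t}^2/N_t\leq2+10\sum_tm_t$. Finally, $x_t\leq v_t$ and $\gamma_t^2\leq1/(49N_t)$ give $\norm{e_t}_{x_t}^2\leq\norm{\rho_t}_{v_t}^2/(49N_t)$.
\end{proof}

\begin{lemma}[Weighted regret]
\label{lem:regret}
For every $u\in\X$,
\[
\Gamma_T\ip{u}{G\bar x_T}+\frac12\sum_tD(x_t,x_{t-1})\leq2D(u,\mu)+\frac4{49}.
\]
\end{lemma}
\begin{proof}
Let $x,y$ be distributions with $x$ positive, and let $\norm{e}_\infty\leq1/2$. We use the Gibbs variational inequality, then $\exp(a)\leq1+a+a^2$ for $|a|\leq1$, and then $\log(1+a)\leq a$:
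\[
\ip{2e}{y}-D(y,x)\leq\log\sum_ix(i)\exp(2e(i))\leq2\ip{e}{x}+4\norm{e}_x^2.
\]
Equivalently,
\begin{equation}
\ip{e}{y-x}\leq\tfrac12D(y,x)+2\norm{e}_x^2.
\label{eq:gibbs}
\end{equation}

Define $\Phi_t=D(u,x_t)-\ip{e_t}{u-x_t}$. The three-point identity reads
\[
\ip{\log(x_t/x_{t-1})}{u-x_t}=D(u,x_{t-1})-D(u,x_t)-D(x_t,x_{t-1}).
\]
Since $\gamma_tg_t=\gamma_t\hat g_t(x_t)+e_t$, condition \eqref{eq:vi} implies
\begin{align*}
\gamma_t\ip{g_t}{u-x_t}
&\leq\ip{\log(x_t/x_{t-1})+b_t+e_t-e_{t-1}}{u-x_t}\\
&=\Phi_{t-1}-\Phi_t+\ip{e_{t-1}}{\delta_t}-D(x_t,x_{t-1})+\ip{b_t}{u-x_t}\\
&\leq\Phi_{t-1}-\Phi_t+2\norm{e_{t-1}}_{x_{t-1}}^2-\tfrac12D(x_t,x_{t-1})+\ip{b_t}{u-x_t},
\end{align*}
where the last line uses \eqref{eq:gibbs}. We have $e_0=0$ and $\Phi_0=D(u,\mu)$, and \eqref{eq:gibbs} gives $-\Phi_T\leq2\norm{e_T}_{x_T}^2$. Summing over $t$ and applying Lemmas~\ref{lem:envelope} and~\ref{lem:model}, we obtain
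\[
\sum_t\gamma_t\ip{g_t}{u-x_t}+\frac12\sum_tD(x_t,x_{t-1})
\leq2D(u,\mu)+\frac4{49}+\Big(\frac{20}{49}-\frac12\Big)\sum_tm_t.
\]
The last term is nonpositive. The first sum equals $\Gamma_T\ip{u}{G\bar x_T}$, because $\ip{g_t}{x_t}=0$.
\end{proof}

It remains to show that the step sizes are large.

\begin{lemma}[Rate]
\label{lem:rate}
Let $x^\star\in\X$ satisfy $\gap(x^\star)=0$. For every $u\in\X$,
\[
\ip{u}{G\bar x_T}\leq56\,\big(D(u,\mu)+\tfrac18\big)\sqrt{D(x^\star,\mu)+\tfrac18}\;T^{-3/2}.
\]
\end{lemma}
\begin{proof}
Write $D^\star=D(x^\star,\mu)$. We have $\ip{x^\star}{G\bar x_T}=-\ip{\bar x_T}{Gx^\star}\geq0$. Lemma~\ref{lem:regret} with $u=x^\star$ therefore gives $\sum_tD(x_t,x_{t-1})\leq4D^\star+8/49$.

By \eqref{eq:basic} and the initialization, $v_t\geq w_{t-1}\geq\frac23x_{t-1}$. Hence $\max\{x_t,x_{t-1}\}\leq\frac32v_t$. Taylor's theorem gives $a\log(a/a')-a+a'\geq(a-a')^2/(2\max\{a,a'\})$ for $a,a'>0$. Summing over coordinates, we find $\sum_i\delta_t(i)^2/v_t(i)\leq3D(x_t,x_{t-1})$. Consequently,
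\[
\sum_tN_t\leq1+12D^\star+\frac{24}{49}\leq12\Big(D^\star+\frac18\Big).
\]
The step size rule and the convexity of $a\mapsto a^{-1/2}$ now yield
\[
\Gamma_T\geq\frac18\sum_tN_t^{-1/2}\geq\frac{T^{3/2}}{8\sqrt{\sum_tN_t}}\geq\frac{T^{3/2}}{8\sqrt{12(D^\star+1/8)}}.
\]
By Lemma~\ref{lem:regret}, $\ip{u}{G\bar x_T}\leq2(D(u,\mu)+\frac18)/\Gamma_T$. The claim follows since $16\sqrt{12}<56$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:reduction}, the law of $\pi^\star$ has zero gap for every prompt in the support of $\nu_1$. For each such prompt, apply Lemma~\ref{lem:rate} with $T=t$, $u=x^\pi$ and $x^\star=x^{\pi^\star}$. Averaging over prompts and multiplying by $H/2$ proves the first claim. The other claims follow from $K(\cdot)\leq L$ and $28^{2/3}<10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We start with a lower bound for admissible matrices.

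\begin{lemma}
\label{lem:lower}
Let $T\geq1$ and $n>36T^2$. Consider a deterministic algorithm that makes at most $T$ adaptive queries $y\mapsto Gy$ with $y\in\mathbb{R}^n$, and then outputs $\hat x\in\Delta_{[n]}$. There is an admissible $G$ on which
\[
\max_i(G\hat x)(i)\geq\frac1{96}\min\Big\{1,\frac1T\log\frac n{36T^2}\Big\}^{3/2}.
\]
\end{lemma}
\begin{proof}
Set $\kappa=\frac14\min\{1,\frac1T\log\frac n{36T^2}\}$, so that
\begin{equation}
0<\kappa\leq\tfrac14,\qquad n\geq36T^2e^{4\kappa T}.
\label{eq:kappa}
\end{equation}
Split $[n]$ into two sets $I$ and $C_0$, each of size at least $n/3$. We will use the following fact.

\begin{quote}
$(\ast)$ Let $S\subseteq[n]$, let $c>0$, and let $m$ vectors in $\mathbb{R}^n$ be given. There is a vector that is supported in $S$, has entries in $[-1,c]$, is orthogonal to the given vectors, and has at most $m$ coordinates in $S$ with values outside $\{-1,c\}$.
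\end{quote}
Indeed, the first three requirements define a polytope containing $0$. Take any vertex. If more than $m$ of its coordinates in $S$ lay in $(-1,c)$, some nonzero vector supported on them would be orthogonal to the $m$ given vectors. We could then move in both directions along it, which is impossible at a vertex.

\emph{The adversary.} By appending zero queries, assume that the queries are $y_1,\dots,y_{2T-1}$. Write $y_{2T}=\hat x$. Put $\psi_0=\frac\kappa2\mathbf{1}$. After seeing $y_s$, the adversary picks a vector $\psi_s$ orthogonal to $y_1,\dots,y_s$, as specified below, and sets
\[
G_s=\frac13\sum_{k=1}^s\big(\psi_k\psi_{k-1}^\top-\psi_{k-1}\psi_k^\top\big).
\]
If $s<2T$, it answers $G_sy_s$. Let $G=G_{2T}$. For $k>s$, both $\psi_k$ and $\psi_{k-1}$ are orthogonal to $y_s$, so $Gy_s=G_sy_s$. The algorithm therefore produces the same queries and output when it is run on $G$.

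Write $p_k=\psi_{2k-1}$ and $q_k=\psi_{2k}$. Then
\begin{equation}
3G=\sum_{k=1}^T\big(p_k(q_{k-1}-q_k)^\top-(q_{k-1}-q_k)p_k^\top\big).
\label{eq:hard}
\end{equation}

\emph{Choice of $p_k$.} Let $u_0$ be uniform on $I$. We maintain distributions $u_k$ on $I$ such that
\begin{equation}
\ip{p_j}{u_k}=\sqrt\kappa\quad\text{for }1\leq j\leq k,\qquad\norm{u_k}_2^2\leq3e^{4\kappa k}/n.
\label{eq:invariant}
\end{equation}
Obtain $p_k$ from $(\ast)$ with $S=I$, $c=1$ and the $3k$ vectors
\[
y_1,\dots,y_{2k-1},\qquad u_{k-1},\qquad u_{k-1}\odot u_{k-1},\qquad u_{k-1}\odot p_j\quad(1\leq j<k).
\]
By Cauchy--Schwarz and \eqref{eq:kappa}, the coordinates where $|p_k|<1$ have $u_{k-1}$-mass at most $\sqrt{9Te^{4\kappa T}/n}\leq1/2$. Hence
\[
\lambda:=\frac{\sqrt\kappa}{\sum_iu_{k-1}(i)p_k(i)^2}\leq2\sqrt\kappa\leq1.
\]
Set $u_k=u_{k-1}\odot(\mathbf{1}+\lambda p_k)\geq0$. Orthogonality to $u_{k-1}$ shows that $u_k$ has mass one and that $\ip{p_k}{u_k}=\sqrt\kappa$. Orthogonality to $u_{k-1}\odot p_j$ shows that $\ip{p_j}{u_k}=\ip{p_j}{u_{k-1}}$ for $j<k$. Orthogonality to $u_{k-1}\odot u_{k-1}$ gives $\norm{u_k}_2^2\leq(1+\lambda^2)\norm{u_{k-1}}_2^2\leq e^{4\kappa}\norm{u_{k-1}}_2^2$. This proves \eqref{eq:invariant}.

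\emph{Choice of $q_k$.} Obtain $q_k$ from $(\ast)$ with $S=C_{k-1}$, $c=\kappa$ and the $2k+1\leq3T$ vectors $y_1,\dots,y_{2k},\mathbf{1}$. Let $C_k=\{i\in C_{k-1}:q_k(i)=\kappa\}$. The entries of $q_k$ sum to zero, so at most $\kappa|C_{k-1}|$ of them equal $-1$. Thus $|C_k|\geq(1-\kappa)|C_{k-1}|-3T$. Using $1-\kappa\geq e^{-2\kappa}$ and \eqref{eq:kappa}, we get
\[
|C_T|\geq e^{-2\kappa T}n/3-3T^2>0.
\]
Fix some $i^\star\in C_T$.

\emph{The matrix is admissible.} It is skew-symmetric by construction. Let $\tau(i)=\sum_{k=1}^T|q_{k-1}(i)-q_k(i)|$. For $i\in I$ we have $\tau(i)=\kappa/2$. For $i\in C_0$, the sequence $q_k(i)$ starts at $\kappa/2$ and then equals $\kappa$ as long as $i\in C_k$. If $i$ drops out, the sequence takes one value in $[-1,\kappa)$ and is zero afterwards. So $\tau(i)\leq\kappa/2+(1+\kappa)+1\leq3$. Since each $p_k$ is supported in $I$ and bounded by $1$, equation \eqref{eq:hard} gives
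\[
3|G(i,j)|\leq\tau(j)\mathbf{1}\{i\in I\}+\tau(i)\mathbf{1}\{j\in I\}\leq3.
\]

\emph{The output is exploitable.} Let $u$ be the equal mixture of $u_T$ and the point mass at $i^\star$. Then $\ip{p_k}{u}=\sqrt\kappa/2$ for $1\leq k\leq T$, and $\ip{q_k}{u}=\kappa/2$ for $0\leq k\leq T$. The sum \eqref{eq:hard} telescopes to
\[
3\ip{u}{G\hat x}=\frac{\sqrt\kappa}2\ip{q_0-q_T}{\hat x}=\frac{\kappa^{3/2}}4,
\]
where we used $\ip{q_0}{\hat x}=\kappa/2$ and $\ip{q_T}{\hat x}=0$. Hence $\max_i(G\hat x)(i)\geq\kappa^{3/2}/12$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\lceil H/2\rceil$ and $n=|\A|^\ell\geq e^{L/2}$. Identify $[n]$ with the sequences of the first $\ell$ answers. Given an admissible $n\times n$ matrix $G$, define the reward as follows. If two conversations at the same step $h\geq\ell$ begin with $i$ and $j$, their reward is $(1+G(i,j))/2$. All other rewards are $1/2$.

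For a policy $\pi$, let $y^\pi\in\Delta_{[n]}$ be the distribution of its first $\ell$ answers. An evaluation of $\pi$ can be computed from the single product $Gy^\pi$. Moreover,
\[
\Expl(\pi)=\frac{H-\ell+1}2\max_i(Gy^\pi)(i)\geq\frac H4\max_i(Gy^\pi)(i).
\]
The assumption on $T$ gives $36T^2\leq e^{L/4}$, so $\log(n/(36T^2))\geq L/4$. By Lemma~\ref{lem:lower}, some $G$ forces
\[
\Expl(\hat\pi)\geq\frac H{384}\min\Big\{1,\frac L{4T}\Big\}^{3/2}\geq\frac H{3072}\min\Big\{1,\frac LT\Big\}^{3/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:matrix}}
\begin{proof}
For the upper bound, the duality gap never exceeds $2$. Run Algorithm~\ref{alg:qmpo} with
\[
\X=\{(p/2,q/2):p,q\in\Delta_{[n]}\},\qquad G=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix},
\]
and with $\mu$ uniform on the $2n$ coordinates. One query gives one product with $G$, so $\bar x_T$ is available after $T$ queries. The duality gap of $(p,q)$ equals $4\gap((p/2,q/2))$, and $D(u,\mu)\leq\log n$ on $\X$. Lemma~\ref{lem:rate} gives the claim.

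For the lower bound, restrict to admissible $B$. A query then amounts to two products with $B$. The duality gap equals $\max_i(Bq)(i)+\max_j(Bp)(j)$, which is at least $\max_i(Bq)(i)$. Apply Lemma~\ref{lem:lower} with $2T$ queries and $\hat x=q$. Since $144T^2\leq\sqrt n$, the gap is at least $\frac1{96}\min\{1,\log n/(4T)\}^{3/2}$. This is at least $\frac1{768}\min\{1,\log n/T\}^{3/2}$.
\end{proof}

\section{Algorithm~\ref{alg:qmpo} as an update over policies}
\label{app:policy}
\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Condition \eqref{eq:vi} says that $x_t$ maximizes the concave function $\ip{\theta_t}{x}-D(x,x_{t-1})$ over $\X$. Define the policy $\sigma_h(a|s)=\sigma^{t-1}_h(a|s)e^{Q_h(s,a)-V_h(s)}$. The transition probabilities cancel in $x^\sigma/x_{t-1}$. So for every policy $\pi$,
\[
D(x^\pi,x_{t-1})-D(x^\pi,x^\sigma)=\mathbb{E}_\pi\Big[\sum_{h=1}^H\big(Q_h(S_h,A_h)-V_h(S_h)\big)\,\Big|\,S_1=s_1\Big]=\ip{\theta_t}{x^\pi}-V_1(s_1).
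\]
The maximized function therefore equals $V_1(s_1)-D(x,x^\sigma)$, and its only maximizer is $x^\sigma$. Hence $x_t=x^\sigma$. As $x_t$ is positive, the policies $\sigma^t$ and $\sigma$ agree at every reachable state.
\end{proof}

\section{Limitations and open directions}
\label{app:open}
Our theorems count exact evaluations. Algorithm~\ref{alg:qmpo} stores a model indexed by pairs of conversations and solves convex programs between evaluations. We have not developed a version with function approximation, and we report no experiments. Recovering $g_t$ from two consecutive evaluations would amplify sampling noise, which our analysis does not cover.

The last-iterate rate concerns the policies deployed by \qmpo{}, which are weighted averages of its internal laws. It gives no rate for the iterates of \ompo{} itself.

The lower bound applies to deterministic algorithms, with $T$ at most a small power of the number of conversations. By \citep{wufang}, randomization cannot improve the exponent $2/3$. We do not know whether it can improve the factor $L$.

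\end{document}
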